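\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newproof{proof}{Proof}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\hb}{\hfill$\Box$}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MI}{(\textit{MIOV}$_1$)}

\begin{document}
\begin{frontmatter}

\title{Constant-factor bicriteria approximation of the inverse optimal value problem with many targets on undirected networks under unit $l_1$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the inverse optimal value problem with many targets \MI\ on an undirected network under unit $l_1$ norm. The input consists of edge costs $c\ge0$, instances $I_1,\dots,I_k$ and values $K_1,\dots,K_k$. Each instance is a balanced uncapacitated Hitchcock problem, a $T$-join problem, a Steiner forest problem, or a nonnegative combination of these. No solution is prescribed. We seek the vector $\bar c\ge0$ nearest to $c$ under which each $I_i$ has optimal value at most $K_i$.
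Firstly, we show that unless P$=$NP, a constant-factor approximation of the adjustment must be allowed to exceed the targets.
Secondly, we prove that the problem is convex up to constant factors: any mixture of cost reductions can be replaced by one reduction, of comparable size, which is comparably good for all instances at once.
Thirdly, we give a deterministic polynomial algorithm whose adjustment is $O(1)$ times the optimum and which exceeds every target by a factor $O(1)$ at most. The constants are very large, but they depend on neither the network nor $k$.
Finally, we obtain constant-factor approximations for two-stage demand-robust Steiner forest, matching and transportation problems with explicitly listed scenarios.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Inverse combinatorial optimization goes back to the work of \cite{BT} on shortest paths. In its classical form, a feasible solution $x^0$ is given, and the costs are changed as little as possible to make $x^0$ optimal. For linear programs under $l_1$ norm, this is again a linear program \citep{ZLiu,AO}. \cite{Jia} studied the \emph{restricted} inverse optimal value problem, in which $x^0$ must also attain a given value $K$. They solved it by binary search for unimodular matrices and applied the method to the Hitchcock and shortest path problems. See \cite{Z26} for recent work in this line.

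The restricted problem is tractable because $x^0$ is known. When only the value is prescribed, we get the inverse optimal value problem, which \cite{AG} proved NP-hard. The optimal value is a concave function of the costs, so the nonconvex task is to bring it down. \cite{BPT} and \cite{ZLin} showed that meeting upper bounds on several shortest path lengths at minimum adjustment is NP-hard. If the lengths must be met exactly, even feasibility is NP-complete \citep{Fek}; see \cite{CH} for tractable cases.

Some special cases can be approximated by methods of network design. Setting the cost of an edge to zero amounts to buying that edge. Hence the rent-or-buy algorithm of \cite{KGR} handles one bound on a weighted sum of distances, losing constant factors in both adjustment and value. The stochastic Steiner forest algorithm of \cite{GK} does the same for one bound on a weighted sum of Steiner forest values. For separate bounds, \cite{DGRS} obtained a constant factor for Steiner trees with a common root, and \cite{GNR} for Steiner forests when the scenarios are all sets of pairs of a given cardinality. Tree embeddings \citep{AA,FRT} apply more widely, but they lose a logarithmic factor and control each value only in expectation. \cite{GH} review the related buy-at-bulk literature.

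In this paper, we allow any number of instances on one undirected network, each with its own upper target. The instances need no common root, and in a Hitchcock instance the pairing of sources with sinks may change with the costs. Under unit $l_1$ norm, we meet all targets within a constant factor by an adjustment within a constant factor of the optimum (Theorem \ref{main}). We know of no earlier result of this kind for arbitrary families of Hitchcock, $T$-join or Steiner forest instances. The reason behind it is a structural fact: mixtures of adjustments can be rounded without knowing the instances (Theorem \ref{convex}).

Several tools are borrowed. The outer loop combines the round-or-cut principle \citep{Carr} with iterative reweighting \citep{BG}. The rounding calls the $k$-MST algorithm of \cite{Garg}. Step 1 of Lemma \ref{walk} is a discrete form of the cutting of closed curves used by \cite{HS}. The new ingredients are the rounding itself and the linear lower bound of Theorem \ref{linear}.

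Section \ref{s2} gives the model, the main theorems and the limits of approximation. Section \ref{s3} proves the main theorems. Section \ref{s4} contains applications, and Section \ref{s5} lists open questions.

\section{Properties of the problem \MI}\label{s2}

\subsection{The mathematical model and the main results}

Let $G=(V,E)$ be a connected undirected graph with $m$ edges and costs $c\ge0$. All data are rational. There are three kinds of \emph{basic instances} $I$, each with an optimal value $W_c(I)$.
\begin{itemize}
\item[(H)] A \emph{Hitchcock instance} is a vector $b\in\mathbb Q^V$ with $\sum_vb_v=0$. Its value is $\min\{\sum_ec_e|x_e| : Ax=b\}$, where $A$ is the incidence matrix of an arbitrary orientation of $G$. This is the Hitchcock problem whose unit costs are the distances in $G$. It includes the shortest path problem.
\item[(J)] A \emph{$T$-join instance} is a set $T\subseteq V$ of even size. Its value is the least cost of an edge set whose vertices of odd degree are exactly $T$. Equivalently, it is the least cost of a perfect matching of $T$ under the distances in $G$ \citep{EJ}.
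\item[(S)] A \emph{Steiner forest instance} is a list of vertex pairs. Its value is the least cost of an edge set that connects each pair. It includes Steiner trees and spanning trees.
\end{itemize}
An \emph{instance} is a combination $I=\sum_jp_jI_j$ of basic instances with $p_j\ge0$, and $W_c(I)=\sum_jp_jW_c(I_j)$. Given instances $I_1,\dots,I_k$ and targets $K_i\ge0$, the problem is
\[
(\textit{MIOV}_1)\qquad \OPT=\min\bigl\{\|\bar c-c\|_1:\ \bar c\ge0,\ W_{\bar c}(I_i)\le K_i,\ i=1,\dots,k\bigr\}.
\]
Raising a cost never helps, so we assume $\bar c\le c$. After contracting edges of cost zero, we also assume $c>0$.

\begin{thm}\label{main}
A deterministic polynomial algorithm for the problem \MI\ finds $0\le\bar c\le c$ with
\[
\|\bar c-c\|_1\le2^{98}\,\OPT\qquad\text{and}\qquad W_{\bar c}(I_i)\le2^{27}K_i\quad(i=1,\dots,k).
\]
\end{thm}

\begin{thm}\label{convex}
Given only $G$, $c$ and a vector $z\in\mathbb Q_+^E$, a deterministic polynomial algorithm finds $0\le\bar c\le c$ with $\|\bar c-c\|_1\le2^{98}\|z\|_1$ and the following property. For all vectors $0\le c^j\le c$ and all convex weights $\lambda_j$ with $\sum_j\lambda_j(c-c^j)\le z$,
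\[
W_{\bar c}(I)\le2^{28}\sum_j\lambda_jW_{c^j}(I)\qquad\text{for every instance }I.
\]
\end{thm}

The average $\sum_j\lambda_jc^j$ does not have this property. Take $N$ parallel edges of cost 1, and let $c^j$ vanish on the $j$-th edge. The distance between the two ends is 0 under each $c^j$, and it is $1-1/N$ under their average.

\subsection{Limits of approximation}

An \emph{$(\alpha,\gamma)$-approximation} is a polynomial algorithm that returns $\bar c\ge0$ with adjustment at most $\alpha\,\OPT$ and $W_{\bar c}(I_i)\le\gamma K_i$ for all $i$. The next theorem explains the form of Theorem \ref{main}.

\begin{thm}\label{hard}
(1) Unless P$=$NP, there is no $(\alpha,\gamma)$-approximation with a constant $\alpha<96/95$, whatever $\gamma$ is.

(2) Unless P$=$NP, there is no $(o(\log k),2-\delta)$-approximation for any fixed $\delta>0$, even for shortest path instances.

(3) Under weighted $l_1$ norm $\sum_ed_e|\bar c_e-c_e|$, there is no $(O(1),O(1))$-approximation unless NP $\subseteq$ DTIME$(n^{O(\log\log\log n)})$.
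\end{thm}
\begin{proof}
(1) One Hitchcock instance with a single sink and $K=0$ is the Steiner tree problem. Apply the hardness result of \cite{CC}.

(2) Given a set cover instance with $k$ elements, join a root to one vertex for each set, and join each element to the sets containing it. All costs are 1. The target for the distance from each element to the root is 1. A cover of size $q$ gives a feasible adjustment of size $q$.

Conversely, suppose that an element is within distance $2-\delta$ of the root under $\bar c$. The first two edges of its shortest path meet at a set containing it, and together they were reduced by at least $\delta$. So the sets whose incident edges were reduced by at least $\delta$ in total form a cover. Every edge meets exactly one set, so this cover has size at most $\|\bar c-c\|_1/\delta$. Finally, approximating set cover within $o(\log k)$ is NP-hard \citep{DS}.

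(3) In the cost-distance problem, each edge has an integer price $p_e$ and an integer length $l_e$. We choose a subgraph to minimize its price plus the cost of routing given integer supplies to one sink inside it. Under the stated assumption, it has no constant-factor approximation \citep{CGNS}.

Suppose we have an $(\alpha,\alpha)$-approximation. Let $U$ be a power of two exceeding the cost-distance optimum, and let $N=2\alpha U+1$. Replace $e$ by two edges in series. The first has cost $l_e$ and weight $N$. The second has cost $N$ and weight $p_e/N$, and is omitted if $p_e=0$. Try the targets $K=0,1,2,4,\dots,U$, and consider the least one that is at least the routing cost of an optimal subgraph.

In the returned vector, every first edge keeps at least half of its cost. Shortest paths to the sink use only second edges whose cost fell below $N/2$, and each of these contributes at least $p_e/2$ to the adjustment. The edges used therefore form a $4\alpha$-approximate subgraph. \hb
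\end{proof}

\subsection{A discrete model}

Fix a budget $B>0$. Put $u=B/m$, $\beta=3m$ and $\ell_e=\lceil c_e/u\rceil$. If $\ell_e\le2\beta$, replace $e$ by a path of $\ell_e$ \emph{unit edges} of length 1. Otherwise keep $e$ as a \emph{long edge} of length $\ell_e$. The resulting graph $G'$ has $m_1\le6m^2$ unit edges.

For a set $F$ of unit edges, let $\psi_F(I)$ be the value of $I$ in $G'$ when the edges of $F$ get length 0. If $F$ contains $f_e$ unit edges of $e$, define
\[
\bar c(F)_e=\min\{c_e,\ u(\ell_e-f_e)\}.
\]

\begin{lem}\label{disc}
(1) $\|\bar c(F)-c\|_1\le u|F|$, and $W_{\bar c(F)}(I)\le u\psi_F(I)$ for all $I$.

(2) Let $0\le c^*\le c$ and $\|c^*-c\|_1\le B$. Let $F^*$ consist of any $\ell_e-\lfloor c^*_e/u\rfloor$ unit edges from each subdivided edge $e$. Then $|F^*|\le\beta$, and $u\psi_{F^*}(I)\le2W_{c^*}(I)$ for all $I$.
\end{lem}
\begin{proof}
Part (1) follows from $u\ell_e\ge c_e$ and the monotonicity of $W$. For (2), we have
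\begin{equation}\label{fe}
\ell_e-\lfloor c^*_e/u\rfloor\le(c_e-c_e^*)/u+2,
\end{equation}
so $|F^*|\le3m$. A subdivided edge keeps length at most $c^*_e/u$. A long edge has $c_e>6B$, so $u\ell_e\le c_e+B\le2(c_e-B)\le2c^*_e$. \hb
\end{proof}

\section{Solve the problem \MI}\label{s3}

Throughout this section, $\Lambda=2^{46}$, and $y\ge0$ is a vector on the unit edges with total mass at most $\beta$. Firstly, we round $y$ to a set $F$, after whose contraction $y$ is sparse away from a few well separated places. Secondly, we show that any set $F^*$ that is much better than $F$ for an instance must be dense where $y$ is sparse. This gives a linear inequality that separates $F^*$ from $y$. Finally, we use these inequalities to update $y$.

\subsection{Round a fractional adjustment}

We call the vertices of the contracted graph $G'/F$ \emph{nodes}. Let $d$ be the distance in $G'/F$ along unit edges only; it may be infinite. For a unit edge $e\notin F$, let $d(v,e)$ be the distance from $v$ to the nearer end of $e$. Put
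\[
E(v,t)=\{e\notin F:\ e\text{ is a unit edge and }d(v,e)<t\}.
\]
Each node $v$ will have an integer \emph{radius} $\tau(v)\ge0$. Nodes of positive radius are \emph{hubs}. We write $\tau(\mathcal S)=\sum_{g\in\mathcal S}\tau(g)$, and define
\[
R(v,t)=E(v,t)\setminus\bigcup_{g:\,\tau(g)<t}E(g,\tau(g)).
\]

We need a routine \textbf{Quota}$(g,q)$. Among the trees of unit edges that contain $g$ and whose other nodes have total radius at least $q$, it finds one with at most twice the minimum number of edges, if any exists. To implement it, let $n'$ be the number of nodes, and attach $n'\tau(v)$ leaves to each node $v\ne g$ by edges of length 0. The task is then to find a short tree through $g$ with at least $n'q+1$ vertices, for which \cite{Garg} gives a polynomial 2-approximation. Our radii are at most $\Lambda\beta$, so this takes polynomial time.

\begin{algorithm}[htbp]
\caption{$(F,\tau)=$ \textbf{Round}$(y)$.}\label{A1}
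\begin{algorithmic}[1]
\STATE Let $F:=\emptyset$ and $\tau:=0$. All edges are unmarked.
\STATE For each $v$ with $y(E(v,1))>1/\Lambda$, let $\tau(v):=1$ and mark $E(v,1)$.
\FOR{the stages $t=1,2,4,\dots$ with $t\le\Lambda\beta$}
\WHILE{some $v$ with $\tau(v)<t$ has unmarked $y$-mass above $t/\Lambda$ in $E(v,t)$}
\STATE Let $\tau(v):=t$ and mark $E(v,t)$.
\ENDWHILE
\WHILE{\textbf{Quota}$(g,q)$ returns a tree with fewer than $2\Lambda q$ edges, for some $g$ with $\tau(g)=t$ and some integer $1\le q\le\sum_v\tau(v)$}
\STATE Add the tree to $F$, and give the contracted node radius $t$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{round}
Algorithm \ref{A1} runs in polynomial time, and its output has the following properties.
\begin{itemize}
\item[(P1)] $|F|\le6\Lambda^2\beta$.
\item[(P2)] A connected subgraph of unit edges of $G'/F$ that contains a nonempty set $\mathcal S$ of hubs has at least $\Lambda(\tau(\mathcal S)-\max_{g\in\mathcal S}\tau(g))$ edges. In particular, distinct hubs satisfy $d(g,g')\ge\Lambda\min\{\tau(g),\tau(g')\}$.
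\item[(P3)] If $v$ is not a hub, then $y(E(v,1))\le1/\Lambda$.
\item[(P4)] Let $t$ be a power of two. If $d(v,g)\ge2t$ for all hubs $g$ with $\tau(g)\ge t$, then $y(R(v,t))\le t/\Lambda$.
\end{itemize}
\end{lem}
\begin{proof}
(P1) Line 2 creates total radius at most $2\Lambda\beta$. Each execution of Line 5 adds at most $t$ to the total radius and marks new mass above $t/\Lambda$. So at most $3\Lambda\beta$ is created altogether. Each execution of Line 8 adds fewer than $2\Lambda q$ edges and lowers the total radius by at least $q$. This proves (P1) and bounds the number of iterations.

For the rest, note that a node formed or changed in stage $t$ gets radius $t$, and that radii never decrease.

(P2) Adding hubs to $\mathcal S$ cannot decrease the bound, so let $\mathcal S$ contain all hubs of the subgraph. Let $t$ be their largest radius and $q=\tau(\mathcal S)-t$. All nodes of the subgraph had their final form at the end of stage $t$. If it had fewer than $\Lambda q$ edges, the second loop of that stage would not have stopped.

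(P3) Such a node is an original vertex that was not selected in Line 2.

(P4) The claim is trivial if $t>\Lambda\beta$. Otherwise, all nodes at distance less than $2t$ from $v$ have radius less than $t$, so they are unchanged since the start of stage $t$. Hence the unmarked mass of $E(v,t)$ was at most $t/\Lambda$ when the first loop of that stage stopped. An edge $e\in E(v,t)$ that was marked by then was marked in a stage $s\le t$, where Line 2 counts as stage 1. Thus $e\in E(g,s)$ for a final hub $g$ with $\tau(g)\ge s$. Then $d(v,g)<2t$, so $\tau(g)<t$ and $e\notin R(v,t)$. \hb
\end{proof}

\subsection{Calculate a weight vector}

In this subsection and the next, $I$ is a basic instance of kind (H) or (J). Let $x$ be an optimal solution of $I$ in $G'/F$, and let $X=\psi_F(I)$. The \emph{load} of an edge $a$ is $|x_a|$; for a $T$-join it is 0 or 1. A step of a walk is \emph{forward} if its edge has positive load and, in case (H), is traversed in the direction of the flow.

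\begin{lem}\label{exch}
In a closed walk of $G'/F$, choose forward steps on pairwise distinct edges. Their total length is at most that of the remaining steps.
\end{lem}
\begin{proof}
In case (H), send a small amount $\delta$ against the walk. In case (J), put $\delta=1$ and flip the membership in $x$ of the edge of each step. The result is feasible. Process the chosen steps first. Each of them lowers the cost by $\delta$ times its length, and each other step raises it by at most $\delta$ times its length. Since $x$ is optimal, the claim follows. \hb
\end{proof}

\begin{defn}
Let $t\ge4$ be a power of two. A unit edge $a$ is \textbf{$t$-clear} if $d(g,a)\ge40\min\{t,\tau(g)\}$ for every hub $g$. A \textbf{$t$-chain} with base $v$ is a set of $t/4$ edges, all $t$-clear, whose distances from $v$ are pairwise distinct and less than $2t$.
\end{defn}

Algorithm \ref{A2} packs chains into the loads, largest first. A chain can be found by trying every base. Each chain exhausts an edge, so the algorithm is polynomial.

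\begin{algorithm}[htbp]
\caption{$w^0=$ \textbf{Weight}$(F,\tau,x)$.}\label{A2}
\begin{algorithmic}[1]
\STATE Let $w^0:=0$, and let $r_a:=|x_a|$ for each unit edge $a\notin F$.
\STATE For each such $a$ and each end $v$ of $a$ that is not a hub, add $|x_a|$ to $w^0_e$ for all $e\in E(v,1)$.
\FOR{the powers of two $t$ with $4\le t\le4m_1$, in decreasing order}
\WHILE{there is a $t$-chain, with base $v$, on which $r$ is positive}
\STATE Let $\mu$ be the minimum of $r$ on the chain. Subtract $\mu$ from $r$ on the chain, and add $\mu$ to $w^0_e$ for all $e\in R(v,16t)$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm splits the load of each unit edge into \emph{pieces}. A $t$-chain takes a piece of amount $\mu$ and \emph{label} $t$ from each of its edges. Any load left at the end is a piece of label 0.

Now fix an arbitrary set $F^*$ of unit edges. It is used only in the analysis.

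\begin{defn}
A piece on the edge $a$ is \textbf{served} if an end $v'$ of $a$ satisfies one of the following conditions.
\begin{itemize}
\item[(C1)] The node $v'$ is not a hub, and $F^*\cap E(v',1)\ne\emptyset$.
\item[(C2)] $|F^*\cap R(v',8s)|\ge s/64$ for some power of two $s\ge4$ that is at most the label of the piece.
\end{itemize}
We denote the total amount of the served pieces by $S$.
\end{defn}

\begin{lem}\label{weight}
We have $w^0\cdot y\le66X/\Lambda$ and $w^0(F^*)\ge2^{-12}S$.
\end{lem}
\begin{proof}
By (P3), Line 2 contributes at most $2X/\Lambda$ to $w^0\cdot y$. The base of a $t$-chain is at distance at least $38t$ from every hub of radius at least $16t$. By (P4), the chain contributes at most $16t\mu/\Lambda$, and it uses load $t\mu/4$. So all chains together contribute at most $64X/\Lambda$.

A piece served by (C1) contributes at least its amount to $w^0(F^*)$ in Line 2. Next consider a $t$-chain with base $v$ in which $h$ pieces are served by (C2). It suffices to prove $|F^*\cap R(v,16t)|\ge2^{-12}h$.

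Let $a,v',s$ belong to one of these pieces. We claim that $R(v',8s)\subseteq R(v,16t)$. An edge $e\in R(v',8s)$ has $d(v,e)<10t$. Suppose that $e\in E(g,\tau(g))$ with $\tau(g)<16t$. Then $\tau(g)\ge8s$ by the definition of $R(v',8s)$. Hence $d(g,a)<2\tau(g)<40\min\{t,\tau(g)\}$, although $a$ is $t$-clear. This proves the claim.

For $e\in R(v',8s)$, the number $d(v,e)$ lies in the interval with center $d(v,a)$ and radius $9s$. Select pairwise disjoint intervals greedily, by decreasing $s$. Each of the $h$ centers is within $18s$ of the center of a selected interval with parameter $s$. The centers are distinct integers, so $h\le37\sum s$, where the sum is over the selected intervals. The selected sets $R(v',8s)$ are disjoint. They therefore contain at least $h/(37\cdot64)\ge2^{-12}h$ edges of $F^*$. \hb
\end{proof}

\subsection{Properties of closed walks}

The next lemma is the core of the proof. It shows that the edges of $F^*$ cannot cheaply close a walk made of unserved pieces.

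\begin{lem}\label{walk}
Consider a closed walk of unit edges in $G'/F$ in which each step is declared \emph{bad}, \emph{free} or \emph{paid}. Suppose that the bad steps are forward steps on distinct edges, each with an unserved piece of its edge assigned to it. Suppose that the free steps lie on distinct edges of $F^*$. Then the number of bad steps is at most $2^{23}$ times the number of paid steps.
\end{lem}
\begin{proof}
Put $\eta=2^{-23}$ and $\varepsilon=2^{-32}$. Suppose that there are $n_0$ bad steps and fewer than $\eta n_0$ paid steps. We will construct arbitrarily long sequences of distinct bad steps, which is absurd.

\smallskip\noindent\emph{Step 1. Cut the walk.}
Fix a starting point. Call a subwalk \emph{tight} if it has $h\ge1$ bad steps and its ends are at distance at most $\eta h$. The whole walk is tight as long as it has a bad step. Repeatedly take an inclusion-minimal tight subwalk, replace it by a shortest path, and close the removed subwalk with the reverse of that path. Declare all new steps paid.

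The closed walks removed in this way contain all $n_0$ bad steps and fewer than $3\eta n_0$ paid steps. Hence one of them has $n\ge1$ bad steps and fewer than $3\eta n$ paid steps. From now on we work with this closed walk. It consists of a minimal tight walk $Q$ and a closing path. By minimality,
\begin{equation}\label{chord}
\text{a proper subwalk of $Q$ with ends $p,p'$ has at most $d(p,p')/\eta$ bad steps.}
\end{equation}

Repeat the closed walk in both directions, and index its steps that are not free by consecutive integers. The period is some $N\ge n$, and the density of paid indices is below $3\eta<2^{-21}$. We can choose the origin so that
\begin{equation}\label{dens}
[-h,h]\text{ contains at most }2^{-20}(2h+1)\text{ paid indices, for every integer }h\ge0.
\end{equation}
Otherwise, every integer is the center of an interval of density above $2^{-20}$, and by periodicity these intervals can be taken of bounded length. A minimal subfamily covering a long range covers each integer at most twice. The overall density would then be at least $2^{-21}$.

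\smallskip\noindent\emph{Step 2. Tracks are nearly shortest paths.}
A \emph{track} is a sequence $i_1<\dots<i_h$ of bad indices. Let $d_j$ be the distance from the end of step $i_j$ to the start of step $i_{j+1}$. The \emph{loss} of the track is
\[
L=\sum_{j<h}\bigl(d_j+i_{j+1}-i_j-1\bigr).
\]
Joining consecutive steps by shortest paths gives the \emph{route} of the track, of length at most $h+L$. We claim that
\begin{equation}\label{geo}
\text{if }L<N,\text{ then }h\le n\text{ and the ends of the route are at distance at least }h-L.
\end{equation}
Suppose that $i_p\equiv i_q\pmod N$, with $q-p>0$ minimal. The route from the start of $i_p$ to the start of $i_q$ is closed and has $q-p$ distinct bad steps. Lemma \ref{exch} gives $q-p\le\sum_{p\le j<q}d_j$. Hence $N\le i_q-i_p\le L$, a contradiction. So the steps of the track are distinct, and $h\le n$. Now close the route by a shortest path and apply Lemma \ref{exch} again. This proves (\ref{geo}).

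For a power of two $M\ge2^{10}$, let $\mathcal A(M)$ be the following statement: \emph{$M\le n$, and $[-4M,4M]$ contains a track with $M$ steps and loss at most $M/16$.} We prove it for all $M$ by induction, which gives the contradiction.

\smallskip\noindent\emph{Step 3. The case $M=2^{10}$.}
By (\ref{dens}), all indices in $[-4M,4M]$ are bad. Take the maximal block of consecutive indices in this range that contains 0 and is not interrupted by a free step. It is a track of loss 0. Suppose it has fewer than $M$ steps. Then both of its ends are incident with free steps. By (\ref{geo}), the two ends are distinct nodes, and their distance is less than $\Lambda$. By (P2), one of them is not a hub. The piece at that end is then served by (C1), a contradiction. So the block has at least $M$ steps, and $M\le n$ by (\ref{geo}).

\smallskip\noindent\emph{Step 4. Extend a track.}
Assume $\mathcal A(M)$ and put $s=M/256$. Call a hub \emph{small} if its radius is at most $\varepsilon s$, and \emph{large} otherwise. If a set $\mathcal S$ of small hubs lies in a connected subgraph with at most $3s+40\tau(\mathcal S)$ unit edges, then (P2) gives $\Lambda(\tau(\mathcal S)-\varepsilon s)\le3s+40\tau(\mathcal S)$. Therefore
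\begin{equation}\label{por}
\tau(\mathcal S)\le2\varepsilon s.
\end{equation}
A \emph{window} is a track with $s$ steps and loss at most $s/4$. It is \emph{open} if all its steps are at distance at least $40s$ from all large hubs.

\smallskip\noindent\textbf{Claim.} \emph{Let $J$ be an open window such that the $2s$ indices following it lie in $[-8M,8M]$. Then $s$ of these indices can be appended to $J$, adding at most $s/16$ to the loss. The same holds for the indices preceding $J$.}

\smallskip
We first find a step of $J$ whose piece has label at least $s$. Let $v$ be the start of the route of $J$. By (\ref{geo}), the route reaches distance $3s/4$ from $v$. So for each $j=0,\dots,3s/4-1$ it has an edge $e$ with $d(v,e)=j$. At most $s/4$ edges of the route are not steps of $J$. Hence the steps of $J$ realize at least $s/2$ of these distances.

A step that is not $s$-clear is at distance less than $40\tau(g)$ from a small hub $g$, because $J$ is open. Let $\mathcal S$ be the set of these hubs. Joining them to the route shows that (\ref{por}) applies. So such steps account for at most $81\tau(\mathcal S)\le s/4$ distances. It follows that $J$ contains an $s$-chain with base $v$. If all its assigned pieces had labels below $s$, then $r$ would have been positive on this chain when Algorithm \ref{A2} finished with $t=s$, which is impossible. So one of these pieces has label at least $s$. It is unserved, and hence an end $v'$ of its edge satisfies
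\begin{equation}\label{sparse}
|F^*\cap R(v',8s)|<s/64.
\end{equation}

Let $U$ be the part of the repeated walk from the end of $J$ through the next $2s$ indices, including free steps. Since $2s<n$, it is shorter than one lap. It consists of at most two proper subwalks of $Q$, together with steps of the closing path. By (\ref{dens}), it has at most $2^{-20}(16M+1)\le s/128$ paid steps. Let $U'$ be the longest initial part of $U$ whose edges all lie in $E(v',8s)$.

We shortcut $U'$, scanning each of its two subwalks of $Q$ separately. On reaching a step in $E(g,\tau(g))$ for a small hub $g$, find the last step of that subwalk that lies in $E(g,\tau(g))$. Replace these two steps and everything between them by a walk through $g$ of length at most $2\tau(g)$. Then continue the scan after the replaced part. Let $\mathcal S'$ be the set of hubs used. Each is used at most twice.

If $\tau(g)<8s$ and $E(g,\tau(g))$ meets $E(v',8s)$, then $d(v',g)<16s$, so $g$ is small. Thus all surviving free steps lie in $R(v',8s)$. By (\ref{sparse}), there are fewer than $s/64$ of them. The new walk contains $\mathcal S'$ and has at most $2s+s/64+4\tau(\mathcal S')$ edges. By (\ref{por}), the shortcuts have total length at most $8\varepsilon s$, and the new walk has length at most $3s$. So $U'$ ends within distance $5s$ of $v'$. Any next edge would lie in $E(v',8s)$, and therefore $U'=U$.

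By (\ref{chord}), the shortcuts remove at most $8\varepsilon s/\eta=s/64$ bad steps. More than $s$ bad steps survive, and we append the first $s$ of them. The distances added to the loss are at most $s/64+s/128+8\varepsilon s$ in total. The skipped indices number at most $s/128+s/64$. The sum is at most $s/16$. The same argument applies to the walk read backwards, and the Claim is proved.

\smallskip\noindent\emph{Step 5. Double the track.}
Split the track of $\mathcal A(M)$ into 256 consecutive tracks of $s$ steps. Its loss is at most $16s$, so fewer than 64 of them have loss above $s/4$. Choose a window $J^-$ among the first 64 and a window $J^+$ among the last 64.

The $s$ steps given by the Claim form a window. Apply the Claim repeatedly, forwards from $J^+$ and backwards from $J^-$. In each direction, stop when 512 new windows have been produced or the current window is not open. All indices involved have absolute value at most $4M+17M/8+2s\le8M$.

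Suppose that both directions stop at windows that are not open. Join the backward windows, the old track from $J^-$ to $J^+$, and the forward windows. This track has $h$ steps, where $M/2\le h\le5M$, and its loss is at most $h/8<N$. By (\ref{geo}), its ends are at distance at least $7M/16=112s$. Each end is within distance $42s$ of a large hub, so these two hubs are distinct. Their distance is at most $45M/8+84s<2^{11}s$. But (P2) makes it at least $\Lambda\varepsilon s=2^{14}s$, a contradiction.

Hence one direction produces 512 new windows. They form a track in $[-8M,8M]$ with $2M$ steps and loss at most $M/8<N$. By (\ref{geo}), $2M\le n$. This proves $\mathcal A(2M)$. \hb
\end{proof}

\subsection{A linear lower bound on the optimal value}

\begin{thm}\label{linear}
Let $(F,\tau)=\textbf{Round}(y)$. For any instance $I$, we can compute in polynomial time a number $X$ and a vector $w\ge0$ on the unit edges such that
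\[
X\le\psi_F(I)\le4X,\qquad w\cdot y\le X/8,
\]
and every set $F^*$ of at most $\beta$ unit edges satisfies
\begin{equation}\label{cut}
w(F^*)+2^{23}\psi_{F^*}(I)\ge X.
\end{equation}
\end{thm}
\begin{proof}
The assertions are preserved by nonnegative combinations, so let $I$ be basic.

\emph{Kinds (H) and (J).} Compute an optimal solution $x$ in $G'/F$, and put $X=\psi_F(I)$ and $w=2^{36}w^0$. By Lemma \ref{weight}, $w\cdot y\le66X/2^{10}\le X/8$.

Let $x^*$ be the image in $G'/F$ of a solution attaining $\psi_{F^*}(I)$, with loops deleted. Regard the pieces of $x$ as parallel edges. In case (H), $x$ and the reverse of $x^*$ form a circulation, which we decompose into weighted simple directed cycles. In case (J), the disjoint union of $x$ and $x^*$ has even degrees, and we decompose it into cycles of weight 1.

For one cycle, let $\xi$ be the length of its part in $x$, and let $\rho$ be the length of its part in $x^*$ outside $F^*$. Let $\sigma$ be the number of served pieces on it. Lemma \ref{exch} gives $\xi\le\rho+\beta$. If the cycle has a long edge, then $\xi\ge2\beta$ or $\rho\ge2\beta$, and in both cases $\xi\le2\rho$. Otherwise, declare the unserved pieces bad, the steps of $x^*$ in $F^*$ free, and all other steps paid. Lemma \ref{walk} gives $\xi-\sigma\le2^{23}(\sigma+\rho)$.

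Summing over the cycles with their weights, and using Lemma \ref{weight}, we get
\[
X\le2^{24}S+2^{23}\psi_{F^*}(I)\le w(F^*)+2^{23}\psi_{F^*}(I).
\]

\emph{Kind (S).} Run the algorithm of \cite{GW} in $G'/F$. It returns numbers $\pi_D\ge0$ for polynomially many node sets $D$, each separating some pair. The sets cut by any one edge have total value at most the length of that edge, and $\psi_F(I)\le2\sum_D\pi_D$.

Select each pair independently with probability $1/2$, and let $T$ be the symmetric difference of the selected pairs. Each $D$ contains an odd number of vertices of $T$ with probability $1/2$. By conditional expectations, we find a selection for which these odd sets carry at least half of $\sum_D\pi_D$. A $T$-join crosses every odd set, so $\psi_F(T)\ge\psi_F(I)/4$.

On the other hand, any solution of $I$ contains a $T$-join, namely the symmetric difference of paths joining the selected pairs. So the value of $T$ is at most that of $I$ under all lengths. The number $X$ and the vector $w$ computed for $T$ therefore work for $I$. \hb
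\end{proof}

\noindent\textbf{Proof of Theorem \ref{convex}.}
If $z=0$, return $c$. Otherwise use the discrete model with $B=2\|z\|_1$. Put $y_a=(z_e/u+2)/\ell_e$ on each unit edge $a$ of $e$. The total mass is at most $m/2+2m\le\beta$. Compute $(F,\tau)=\textbf{Round}(y)$ and return $\bar c=\bar c(F)$. By (P1) and Lemma \ref{disc},
\[
\|\bar c-c\|_1\le18\Lambda^2B\le2^{98}\|z\|_1.
\]

Choose $j$ with probability $\lambda_j$. The event $\|c^j-c\|_1\le B$ has probability at least $1/2$. On this event, form $F^*$ from $c^j$ as in Lemma \ref{disc}, choosing the unit edges within each $e$ uniformly at random. By (\ref{fe}), the probability that the event occurs and $a\in F^*$ is at most $y_a$. For any instance $I$, take the expectation of (\ref{cut}) on this event:
\[
\frac X2\le w\cdot y+\frac{2^{24}}u\sum_j\lambda_jW_{c^j}(I).
\]
Since $w\cdot y\le X/8$, we obtain $W_{\bar c}(I)\le4uX\le2^{28}\sum_j\lambda_jW_{c^j}(I)$. \hb

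\subsection{An algorithm for the problem \MI}

Algorithm \ref{A3} guesses the budget by doubling. For each guess, it rounds the current vector $y$. If a target is badly missed, it raises $y$ where (\ref{cut}) shows that an optimal adjustment must lie.

\begin{algorithm}[htbp]
\caption{$\bar c=$ \textbf{MIOV}$(G,c,I_1,K_1,\dots,I_k,K_k)$.}\label{A3}
\begin{algorithmic}[1]
\STATE Compute numbers $\widetilde W_i$ with $W_c(I_i)\le\widetilde W_i\le2W_c(I_i)$. If $\widetilde W_i\le4K_i$ for all $i$, \textbf{return} $c$.
\FOR{$B=c_{\min},2c_{\min},4c_{\min},\dots$, where $c_{\min}=\min_ec_e$}
\STATE Build the discrete model. Let $q_a:=1$ for each unit edge $a$.
\FOR{$\lceil3\beta\ln(m_1+1)\rceil+1$ rounds}
\STATE Let $y_a:=\beta q_a/\sum_{a'}q_{a'}$ and $(F,\tau):=$ \textbf{Round}$(y)$.
\STATE Compute $X_i$ and $w^i$ for each $I_i$ by Theorem \ref{linear}.
\STATE If $uX_i\le2^{25}K_i$ for all $i$, \textbf{return} $\bar c(F)$.
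\STATE Choose $i$ with $uX_i>2^{25}K_i$. Let $\omega_a:=\min\{1,2w^i_a/X_i\}$ and $q_a:=(1+\omega_a)q_a$ for all $a$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Proof of Theorem \ref{main}.}
Line 1 uses exact algorithms for (H) and (J), and the algorithm of \cite{GW} for (S). A vector returned there satisfies the theorem. Let $c^*$ be an optimal solution. If $\OPT\le c_{\min}/2$, then $c\le2c^*$, and Line 1 does return. So assume $\OPT>c_{\min}/2$.

A vector returned in Line 7 has adjustment at most $18\Lambda^2B$ and satisfies $W_{\bar c}(I_i)\le4uX_i\le2^{27}K_i$. The first guess $B\ge\OPT$ satisfies $B\le2\,\OPT$, and $36\Lambda^2\le2^{98}$. It therefore suffices to show that the algorithm returns at this guess, if it has not returned before.

Form $F^*$ from $c^*$ by Lemma \ref{disc}. Whenever Line 8 is reached,
\[
2^{23}\psi_{F^*}(I_i)\le2^{24}K_i/u<X_i/2.
\]
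So (\ref{cut}) gives $\omega(F^*)\ge1$, while $\omega\cdot y\le1/4$. Since $1+\omega_a\ge2^{\omega_a}$, the product $\prod_{a\in F^*}q_a$ at least doubles. The sum $\sum_aq_a$ grows by a factor of at most $1+1/(4\beta)$. After $h\ge1$ updates,
\[
2^{h/\beta}\le\max_aq_a\le m_1e^{h/(4\beta)}.
\]
Hence $h\le3\beta\ln m_1$, and Line 7 returns within the allotted rounds.

Since $\OPT\le\|c\|_1$, there are polynomially many guesses. The vectors $w^i$ depend on $y$ only through $(F,\tau)$, so their encoding length is bounded by one polynomial in all rounds. The same then holds for $q$, and the algorithm is polynomial. \hb

\section{Applications to the Hitchcock and two-stage network design problems}\label{s4}

\subsection{Choose the solutions of the restricted problem}

In the restricted problem of \cite{Jia}, the solution $x^0$ is part of the input. When the planner is free to choose it, the choice matters.

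\medskip\noindent\textbf{Example 1.}
Join $s$ and $t$ by an edge of cost $2N$ and by $N$ paths $s,v_j,u_j,t$ with edge costs $N,1,N$. Let $b_s=N$, $b_t=-N$, $b_{u_j}=1$, $b_{v_j}=-1$ and $K=0$. The unique optimal flow under $c$ sends one unit along each of $sv_j$ and $u_jt$. Keeping this flow as $x^0$, with nonnegative costs, requires an adjustment of $2N^2$. Yet setting the costs of $st$ and of all $u_jv_j$ to zero reaches the same value with an adjustment of $3N$.

\medskip
Theorem \ref{main} gives a good choice for any number of supply vectors.

\begin{cor}
Given Hitchcock or shortest path instances $b^1,\dots,b^k$ with targets $K_i$, we can compute in polynomial time flows $x^i$ and values $K_i'\le2^{27}K_i$ with the following property. The restricted problem of making every $x^i$ optimal with value exactly $K_i'$, by nonnegative costs under unit $l_1$ norm, has optimum at most $2^{98}\,\OPT$.
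\end{cor}
\begin{proof}
Take $\bar c$ from Theorem \ref{main}. Let $x^i$ be an optimal flow for $b^i$ under $\bar c$, and let $K_i'=W_{\bar c}(b^i)$. \hb
\end{proof}

\subsection{Two-stage robust network design}

For $H\subseteq E$, let $c^H$ be $c$ with the costs of $H$ set to zero. Let $I_1,\dots,I_k$ be basic instances, and let $\mathcal P\subseteq\mathbb R^k_+$ be a nonempty polytope given by linear inequalities. We buy $H$ now and complete it once the scenario is known:
\[
(\textit{TS})\qquad\min_{H\subseteq E}\ \Bigl\{c(H)+\max_{p\in\mathcal P}\sum_ip_iW_{c^H}(I_i)\Bigr\}.
\]
If $\mathcal P$ is one point, this is the two-stage stochastic model. If $\mathcal P$ is the convex hull of the scaled unit vectors $\sigma_ie_i$, it is the demand-robust model of \cite{DGRS} with inflation factors $\sigma_i$.

\begin{cor}
The problem (\textit{TS}) has a deterministic polynomial constant-factor approximation. In particular, this holds for demand-robust Steiner forest, $T$-join and Hitchcock problems with explicitly listed scenarios.
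\end{cor}
\begin{proof}
Let $\Theta^*$ be the optimum. Either $H=\emptyset$ is optimal, or $c_{\min}\le\Theta^*\le\|c\|_1$. In the second case, one of polynomially many guesses $\Theta=2^jc_{\min}$ lies in $[\Theta^*,2\Theta^*]$.

Impose the target $\Theta$ on $\sum_ip_iI_i$ for every vertex $p$ of $\mathcal P$. This problem \MI\ has $\OPT\le\Theta^*$. Algorithm \ref{A3} need not list these targets. The numbers $\widetilde W$ and $X$ are linear in $p$, so the tests in Lines 1 and 7 are linear programs over $\mathcal P$. The number of rounds does not depend on the number of targets.

From the output $\bar c$, take $H=\{e:\bar c_e\le c_e/2\}$. Then $c(H)\le2\|\bar c-c\|_1$ and $c^H\le2\bar c$. So $H$ has objective value $O(\Theta^*)$. Evaluate $\emptyset$ and the sets obtained from all guesses within a factor 2, and return the best. The second-stage solutions are also computed within a factor 2. \hb
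\end{proof}

\section{Conclusions and further research}\label{s5}

We have studied the inverse optimal value problem without prescribed solutions on undirected networks under unit $l_1$ norm. For Hitchcock, $T$-join and Steiner forest instances, one rounding procedure works for all instances at once, and a linear inequality certifies each large failure. As a result, any number of upper targets can be met within a constant factor by an adjustment within a constant factor of the optimum. Under the complexity assumptions of Theorem \ref{hard}, neither factor can be 1, and the result does not extend to weighted $l_1$ norm.

Our constants were chosen to keep the proofs simple and are far too large for practice. The least value factor that permits a constant adjustment factor lies between $2$ and $2^{27}$ unless P$=$NP, and it would be interesting to determine it. It is also open whether, for a single Hitchcock instance, the value $(1+\delta)K$ can be reached with an adjustment factor depending only on $\delta$. Finally, we do not know whether Theorem \ref{convex} extends to all the proper cut requirements of \cite{GW}.

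\end{document}
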